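# A Sharp Lower Bound on the Size of Exact Partition Bounds for Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition bound estimates the log-partition function of an Ising model by splitting $\{0,1\}^n$ into cells and bounding the energy by a constant on each cell. El Ghaoui's cardinality bound uses $n+1$ cells, is exact on a two-dimensional space of "standard" models, and has an error controlled by the distance to that space. We determine how far this space can be enlarged by changing the partition. For $1\le d\le n(n+1)/2$, write $d=M(M+1)/2-c$ with $0\le c<M$. The least number of cells that allows exactness on some $d$-dimensional subspace of models is $2^M-\lfloor 2^{c-1}\rfloor$, and a convex bound attains it. Equivalently, this is the least number of values taken jointly by $d$ quadratic functions on the cube that are linearly independent modulo constants. When the subspace must contain the standard models, we find the least number of cells up to an additive term depending only on $d$. We also show that a fixed partition with polynomially many cells can have error $O(\log n)$ throughout a subspace only if the dimension is $O(\log^2 n)$.

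## 1 Introduction

### 1.1 Problem statement

This note concerns the limits of a method for bounding the log-partition function
$$Z(Q)=\log\sum_{x\in\{0,1\}^n}\exp[x^TQx]$$
of the Ising model $p(x;Q)=\exp[x^TQx-Z(Q)]$. The parameter $Q$ ranges over the space $\mathcal S^n$ of symmetric matrices.

Let $\mathcal D=(\mathcal D_1,\dots,\mathcal D_K)$ be a partition of the cube into nonempty cells, fixed independently of $Q$. Following El Ghaoui [3, section 6.1], a *partition bound* is a function
$$Z_{\mathcal D}(Q)=\log\sum_{k=1}^K|\mathcal D_k|\exp[\psi_k(Q)],\qquad\text{where }\ \psi_k(Q)\ge\max_{x\in\mathcal D_k}x^TQx. \tag{1}$$
It always satisfies $Z_{\mathcal D}\ge Z$. Evaluating it takes one optimization problem per cell, so $K$ measures its cost.

The *cardinality bound* of [3] groups points by their number of ones, and obtains $\psi_k$ by semidefinite programming. It is exact on the *standard Ising models* $Q=\mu I+\lambda\mathbf 1\mathbf 1^T$. The main theorem of [3] bounds its error by twice the $l_1$-distance from $Q$ to this plane. A finer partition, with about $n^2/4$ cells, is also proposed there.

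A guarantee of this form becomes more useful as the reference space grows, and it requires exactness on that space. We therefore ask how many cells are needed for exactness on a space of dimension $d$, when both the partition and the space may be chosen freely.

### 1.2 Prior work

The cardinality bound was introduced as an alternative to the log-determinant bound of Wainwright and Jordan [15]. We know of no earlier study of the trade-off between cells and dimension. Our results are specific to sums of exponentials such as (1). They do not constrain, for example, tree-reweighted bounds [14].

The question reduces to counting the joint values of independent quadratic functions on the cube. For $d$ affine functions the minimum is $2^d$, by an observation of Odlyzko [9]. For monomials $x_ix_j$ with $i\ne j$, the count is the size of the union-closed family generated by the pairs $\{i,j\}$. Leck, Roberts and Simpson [8] minimized that size exactly; see [12, 6] for larger sets. Theirs is the closest exact result we know, and our extremal example resembles their colex family. Here the polynomials have arbitrary real coefficients and may involve any number of variables. In that generality, the level-2 inequality [10, chapter 9] yields $d=O(\log^2K)$, which determines the least $K$ only up to a power.

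Induction on half-cubes is a standard way to bound the dimension of low-degree polynomials restricted to a *subset* of the cube [7, 5]. We use it for polynomials that factor through a *quotient* of the cube. Our accounting gains one bit whenever the cell determines the next variable, an idea familiar from the satisfiability coding lemma [11].

Section 4 uses a junta theorem of Filmus and Ihringer [4]. Section 5.2 uses Shtarkov's sum of maximized likelihoods [13], whose large-sample version was studied for spin models by Beretta et al. [1].

### 1.3 Main results and outline

Let $T_M=M(M+1)/2$. Each $d\ge1$ can be written uniquely as $d=T_M-c$ with $0\le c<M$. Define
$$\kappa(d):=2^M-\lfloor2^{c-1}\rfloor,\qquad \kappa(0):=1. \tag{2}$$
This sequence is increasing, and $\log_2\kappa(d)=\sqrt{2d}+O(1)$.

Our main result is that, for $1\le d\le T_n$, the least number of cells allowing exactness on a $d$-dimensional subspace is $\kappa(d)$. Section 2 gives the construction and section 3 the lower bound. Thus, with the $n+1$ cells of the cardinality bound, the best achievable dimension is $\frac12\log_2^2n+O(\log n)$.

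In section 4 we require the subspace to contain the standard models. The least number of cells is then $\kappa_{\rm st}(d)\,n+O_d(1)$, for an explicit sequence $\kappa_{\rm st}$.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\kappa(d)$ | 2 | 3 | 4 | 6 | 7 | 8 | 12 | 14 | 15 | 16 | 24 |
| $\kappa_{\rm st}(d)$ | – | 1 | 2 | 2 | 3 | 4 | 4 | 6 | 7 | 8 | 8 |

Section 5 extends the lower bound $\kappa(d)$ to exact sums of exponentials with semialgebraic weights and exponents. It also shows that on every $d$-dimensional subspace, a bound (1) has worst-case error at least $\sqrt{d/2}-\log K-\frac14\log d-\frac32$.

**Notation.** Measures, expectations and variances refer to the uniform distribution on the cube at hand. We write $|x|=\sum_ix_i$, $\Delta_k=\{x:|x|=k\}$ and $\|Q\|_1=\sum_{i,j}|Q_{ij}|$. Logarithms are natural unless a base is shown.

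A *quadratic space* is a real vector space $V$ of functions of degree at most two on the cube, containing the constants. Its *rank* is $\dim V-1$. Its *atoms* are the maximal sets on which every $f\in V$ is constant, and $N(V)$ is their number. Functions are called *independent* if they are linearly independent modulo constants.

## 2 Exact Partition Bounds

### 2.1 Reduction to counting

The map $Q\mapsto x^TQx$ is a linear bijection from $\mathcal S^n$ onto the functions of degree at most two that vanish at $0$. After adding the constants, subspaces $\mathcal L\subseteq\mathcal S^n$ of dimension $d$ correspond to quadratic spaces $V_{\mathcal L}$ of rank $d$.

If $Z_{\mathcal D}(Q)=Z(Q)$, then $x^TQx=\psi_k(Q)$ throughout each cell $\mathcal D_k$. Exactness on $\mathcal L$ therefore forces each cell to lie inside an atom of $V_{\mathcal L}$. In particular, $K\ge N(V_{\mathcal L})$.

Conversely, suppose that each cell lies inside an atom. Pick $x^{(k)}\in\mathcal D_k$ and set
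$$\psi_k(Q)=\min_{R\in\mathcal L}\ \Big\{(x^{(k)})^TRx^{(k)}+\sum_{i,j}\max(Q_{ij}-R_{ij},0)\Big\}. \tag{3}$$
This is a linear program, and its value is convex in $Q$. For $x\in\mathcal D_k$ and $R\in\mathcal L$, the expression in braces exceeds $x^TQx$ by an amount between $0$ and $\|Q-R\|_1$. Hence (3) defines a partition bound, and
$$0\le Z_{\mathcal D}(Q)-Z(Q)\le\min_{R\in\mathcal L}\|Q-R\|_1. \tag{4}$$

Our problem is thus to minimize $N(V)$ over quadratic spaces of rank $d$.

### 2.2 A construction

Let $d=T_M-c\le T_n$, and put $t=M-c$, so that $d=T_{M-1}+t$. Consider the span of the constants and the $d$ monomials
$$x_ix_j\quad(1\le i\le j\le M-1),\qquad x_ix_M\quad(1\le i\le t).$$
Since $x_i^2=x_i$, these functions determine $x_1,\dots,x_{M-1}$. If $c=0$ they also determine $x_M$. If $c\ge1$ they determine $x_M$ except when $x_1=\dots=x_t=0$, which happens for $2^{c-1}$ assignments of the first $M-1$ variables.

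There are therefore exactly $\kappa(d)$ atoms. All of them are subcubes, so their sizes are known.

## 3 The Lower Bound

We use two standard facts.

**(F1)** A joint level set of $r$ independent affine functions has measure at most $2^{-r}$ [9]. Indeed, on such a set, $r$ pivot variables are determined by the others.

**(F2)** A nonzero function of degree at most two is nonzero on a set of measure at least $1/4$ [10, chapter 3].

### 3.1 A piecewise linear entropy

The number of atoms is hard to follow through an induction, because most atoms may lie in a set of small measure. Entropy behaves better, but the inequality $H\le\log_2N$ is not tight for the example of section 2.2 when $c\ge1$. We use a version of entropy that is tight for that example.

For $p\ge0$, define
$$\varphi(p)=\inf_{k\in\mathbf Z}\ \big\{(k-1)p+2^{-k}\big\}. \tag{5}$$
The $k$-th line is the chord of $p\log_2(1/p)$ over $[2^{-k-1},2^{-k}]$. So $\varphi$ interpolates that function linearly between powers of two. It is concave with $\varphi(0)=0$, hence subadditive, and $\varphi(p)\ge kp$ for $p\le2^{-k}$. Shifting $k$ in (5) gives
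$$2\varphi(p/2)=\varphi(p)+p. \tag{6}$$

Let $\Phi(V)=\sum_C\varphi(p_C)$, where $C$ runs over the atoms of $V$ and $p_C$ is the measure of $C$. Using the line $k=M-1$ for every atom, we obtain
$$N(V)\ge2^{M-1}\big(\Phi(V)-M+2\big). \tag{7}$$
Also, by (F1), $\Phi(V)\ge r$ whenever $V$ contains $r$ independent affine functions.

### 3.2 Splitting along a variable

Write $x=(y,z)$, where $z$ is one coordinate. Let $V_i$ be the restriction of $V$ to the half-cube $z=i$, and let $\Phi_i=\Phi(V_i)$. Define
$$U_1=\{g:\ z\,g(y)\in V\},\qquad U_0=\{g:\ (1-z)g(y)\in V\},$$
and put $a=\dim U_1$, $b=\dim U_0$. By uniqueness of multilinear expansions, $U_i$ consists of affine functions. Clearly $U_i\subseteq V_i$. The two restriction maps have kernels $zU_1$ and $(1-z)U_0$. So if $V$ has rank $d$, then
$$\operatorname{rank}V_0=d-a,\qquad\operatorname{rank}V_1=d-b.$$

For an atom $C$, let $u_C$ and $v_C$ be its relative measures in the halves $z=1$ and $z=0$. The nonempty sections of atoms of $V$ are exactly the atoms of $V_1$ and $V_0$. By (6),
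$$2\Phi(V)=\Phi_0+\Phi_1+2-\Gamma,\qquad \Gamma:=\sum_C\big[\varphi(u_C)+\varphi(v_C)-\varphi(u_C+v_C)\big]. \tag{8}$$
Only atoms that meet both halves contribute to $\Gamma$. There are two possibilities.

- If $z\in V$, no atom meets both halves, so $\Gamma=0$. The spaces $U_1$ and $U_0$ contain $a-1$ and $b-1$ independent functions. Hence $\Phi_1\ge a-1$ and $\Phi_0\ge b-1$.
- If $z\notin V$, neither $U_i$ contains a nonzero constant. Hence $\Phi_1\ge a$ and $\Phi_0\ge b$. On an atom that meets both halves, all of $zU_1$ and $(1-z)U_0$ vanish. Summing over such atoms, (F1) gives $\sum u_C\le2^{-a}$ and $\sum v_C\le2^{-b}$.

Next, for $u,v>0$ we have
$$\varphi(u)+\varphi(v)-\varphi(u+v)\le\min\{u+v,\ 2u+v/2\}.$$
The first bound follows from concavity and (6). For the second, choose $k$ with $\varphi(u+v)=(k-1)(u+v)+2^{-k}$. Line $k+2$ gives $\varphi(u)\le(k+1)u+\frac142^{-k}$. The average of lines $k$ and $k+1$ gives $\varphi(v)\le(k-\frac12)v+\frac342^{-k}$. Adding these proves the bound.

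Whether or not $z\in V$, it follows that
$$\Gamma\le\min\{2^{-a}+2^{-b},\ 2^{1-a}+2^{-b-1}\}. \tag{9}$$
The first estimate in (9) yields
$$2\Phi(V)\ge(\Phi_0+1-2^{-a})+(\Phi_1+1-2^{-b}). \tag{10}$$
The second shows that $\Gamma\le1$ when $a\ge2$. In both of the possibilities above, we then have
$$\Phi_1-\Gamma\ge a-1\qquad(a\ge2). \tag{11}$$

As a first application, suppose that $V$ contains $r$ independent affine functions and has rank at least $T_r+t$, with $t\ge0$. We claim that
$$\Phi(V)\ge r+1-2^{-t}. \tag{12}$$
We use induction on $n\ge r$. If $n=r$, then $t=0$ and the claim is $\Phi(V)\ge r$. If $n>r$, split along a non-pivot variable, so that the $r$ functions stay independent on both halves. For $a>t$, the first bracket in (10) is at least $r+1-2^{-a}$, which suffices. For $a\le t$, induction shows that it is at least
$$r+2-2^{a-t}-2^{-a}=r+1-2^{-t}+(1-2^{-a})(1-2^{a-t}).$$
The second bracket is treated in the same way, and (12) follows.

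### 3.3 The induction

Put $e_0=0$, $e_1=2$, and $e_c=2^c+1$ for $c\ge2$. Define $h(0)=0$, $h(1)=3/4$, and
$$h(T_M-c)=M-e_c2^{-M}\qquad(M\ge2,\ 0\le c<M).$$
We prove that every quadratic space of rank $d$ satisfies
$$\Phi(V)\ge h(d). \tag{13}$$

The proof is by induction on $n$, for all ranks at once. The case $n=0$ is trivial. The induction step for $d\le3$ is given in appendix B. So let $d=T_M-c$ with $M\ge3$, and put $t=M-c$ and $\epsilon=2^{-M}$. Appendix A verifies two numerical inequalities:
$$h(d-j)+1-2^{-j}\ge h(d)\quad\text{if }0\le j\le M-2,\ \text{ or if }j=M-1\text{ and }c\le1, \tag{14}$$
$$h(d-j)+j+1\ge2h(d)\quad\text{if }M\le j\le d. \tag{15}$$

Split along any variable. After replacing $z$ by $1-z$ if necessary, we have $a\ge b$. By induction, $\Phi_0\ge h(d-a)$ and $\Phi_1\ge h(d-b)$.

**Case 1: $a\le M-2$, or $a=M-1$ and $c\le1$.** Apply (14) to both brackets in (10).

**Case 2: $a\ge M$.** By (8), (11) and (15), we have $2\Phi(V)\ge h(d-a)+a+1\ge2h(d)$.

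**Case 3: $a=b=M-1$ and $c\ge2$.** If $z\notin V$, then $\Phi_0,\Phi_1\ge M-1$, and (10) gives $\Phi(V)\ge M-2\epsilon\ge h(d)$.

If $z\in V$, each $V_i$ has rank $T_{M-2}+t$ and contains $M-2$ independent affine functions. By (12), $\Phi_i\ge M-1-2^{-t}$. Since $\Gamma=0$, we get $\Phi(V)\ge M-2^c\epsilon\ge h(d)$.

**Case 4: $a=M-1$, $b\le M-2$ and $c\ge2$.** Here $d-a=T_{M-1}-(c-1)$, so $\Phi_0\ge M-1-2e_{c-1}\epsilon$. By (8), it is enough to show
$$\Phi_1-\Gamma\ge M-1-2(e_c-e_{c-1})\epsilon. \tag{16}$$
The number $2(e_c-e_{c-1})$ equals $6$ for $c=2$, and $2^c$ for $c\ge3$. It is therefore at least each of $e_c-4$, $\ 4+2^{c-1}$ and $5$. These cover the three remaining situations.

- If $z\in V$, then $\Gamma=0$, and (14) gives $\Phi_1\ge h(d)-1+2^{-b}\ge M-1-(e_c-4)\epsilon$.
- If $z\notin V$ and $b\ge t$, then $\Phi_1\ge a=M-1$, and (9) gives $\Gamma\le(4+2^{c-1})\epsilon$.
- If $z\notin V$ and $b<t$, then $T_{M-1}<d-b\le T_M$, so $\Phi_1\ge M-e_{M-1}\epsilon=M-\frac12-\epsilon$. By (9), $\Gamma\le4\epsilon+\frac12$. Hence $\Phi_1-\Gamma\ge M-1-5\epsilon$.

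This proves (16), and completes the proof of (13).

### 3.4 Summary

For $d=T_M-c\ge2$, inequalities (7) and (13) give $N(V)\ge2^M-e_c/2$. Since $N(V)$ is an integer, $N(V)\ge\kappa(d)$. For $d\le1$ the same inequality is immediate. Together with section 2, this establishes our main result.

**Theorem 1 (Number of cells)** *Let $1\le d\le T_n$. Any $d$ functions of degree at most two on $\{0,1\}^n$ that are linearly independent modulo constants take at least $\kappa(d)$ joint values. Consequently, a partition bound that is exact on a $d$-dimensional subspace of $\mathcal S^n$ has at least $\kappa(d)$ cells.*

*Conversely, there is a $d$-dimensional subspace $\mathcal L$, and a convex partition bound with $\kappa(d)$ cells, computed by linear programming, such that for every $Q$*
$$0\le Z_{\mathcal D}(Q)-Z(Q)\le\min_{R\in\mathcal L}\|Q-R\|_1.$$

Since $\varphi(p)\le p\log_2(1/p)$, the proof also bounds Shannon entropy. For $M\ge2$, any $T_M$ independent quadratic functions of uniform bits have joint entropy at least $M$ bits. The example of section 2.2 attains equality.

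## 4 Keeping the Standard Ising Models

The example of section 2.2 gives up the standard models. For $2\le d\le T_n$, let $K_{\rm st}(n,d)$ be the least number of cells in a partition bound that is exact on a $d$-dimensional subspace containing $I$ and $\mathbf 1\mathbf 1^T$. By section 2.1, it is the minimum of $N(V)$ over quadratic spaces of rank $d$ that contain $|x|$ and $|x|^2$. Each atom of such a space lies in one slice $\Delta_k$.

Let $m\ge0$ be the largest integer with $T_m+m\le d-2$, and define
$$\kappa_{\rm st}(d):=\kappa(d-2-m).$$
The choice of $m$ gives $T_m\le d-2-m\le T_{m+1}$.

### 4.1 A construction

Take the space of rank $d-2-m$ from section 2.2, or the constants if this rank is zero. It contains $x_1,\dots,x_m$, and involves no variable beyond $x_{m+1}$. Add to it the $m+2$ functions
$$|x|,\quad|x|^2,\quad x_1|x|,\ \dots,\ x_m|x|.$$
For $n\ge m+3$ the rank increases by $m+2$. To see this, examine in turn the coefficients of $x_{n-1}x_n$, of $x_ix_n$ for $i\le m$, and of $x_n$.

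The new atoms are the nonempty intersections of old atoms with slices. There are at most $(n+1)\kappa_{\rm st}(d)$ of them, and their sizes are binomial coefficients.

### 4.2 A matching lower bound for fixed dimension

We use the following theorem of Filmus and Ihringer [4]. For each $D$ there is a constant $\beta\ge2$ with this property: if $\beta\le k\le n-\beta$, then every $\{0,1\}$-valued function on $\Delta_k$ that agrees with a polynomial of degree at most $D$ is determined by at most $\beta$ coordinates.

Fix $d$, take $D=2\kappa_{\rm st}(d)$, and let $n$ be large in terms of $d$. Let $V$ have rank $d$ and contain $|x|$ and $|x|^2$. Call $k\in[\beta,n-\beta]$ *deficient* if $\Delta_k$ contains fewer than $\kappa_{\rm st}(d)$ atoms. We show that only $O_d(1)$ values are deficient. We may assume that there are two, $k$ and $k'$.

A generic $f\in V$ takes distinct values on distinct atoms. By Lagrange interpolation in $f$, the indicator of an atom in a deficient slice has degree at most $D$ on that slice. So there is a set $J$ of at most $D\beta$ coordinates that determines every member of $V$ on $\Delta_k$, and also on $\Delta_{k'}$.

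For distinct $i,j\notin J$, exchanging $x_i$ and $x_j$ changes a function $f\in V$ by $(x_i-x_j)g$, where $g$ is affine in the other $n-2$ variables. This $g$ vanishes at all points of weight $k-1$, so its linear coefficients are equal. It also vanishes at weight $k'-1$, so it is zero. Thus every $f\in V$ is symmetric in the variables outside $J$, on the whole cube.

It follows that each $f\in V$ has a unique expression
$$f(x)=q(x_J)+|x|\,\ell(x_J)+w(|x|).$$
Here $q$ has degree at most two, $\ell$ is linear, neither has a constant term, and $w$ is a univariate polynomial of degree at most two. Every such $w(|x|)$ belongs to $V$. Hence the pairs $(q,\ell)$ form a space $W$ of dimension $d-2$.

For $|J|\le s\le n-|J|$, the slice $\Delta_s$ projects onto $\{0,1\}^J$. The atoms of $V$ in $\Delta_s$ therefore correspond to the atoms of the quadratic space
$$W_s=\mathbf R+\{q+s\ell:(q,\ell)\in W\}.$$
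Let $r$ be the largest dimension of the kernel of $(q,\ell)\mapsto q+s\ell$ for $s$ in this range, attained at $s_0$. Then every $W_s$ has rank at least $d-2-r$. The kernel at $s_0$ consists of pairs $(-s_0\ell,\ell)$, which map to $(s-s_0)\ell$ in $W_s$. So for $s\ne s_0$, the space $W_s$ contains $r$ independent affine functions. By Theorem 1 and (F1),
$$N(W_s)\ge\max\{\kappa(d-2-r),\ 2^r\}.$$

If $r\le m$, the first term is at least $\kappa_{\rm st}(d)$. If $r>m$, the second is at least $2^{m+1}=\kappa(T_{m+1})\ge\kappa_{\rm st}(d)$. At most $2|J|+1$ values are therefore deficient, as required.

### 4.3 A lower bound for all dimensions

A simpler argument applies when $d$ grows with $n$. Among the coefficients of the monomials $x_ix_j$ with $i<j$, choose a maximal set that is linearly independent as functionals on $V$. Their common kernel consists of the affine members of $V$. On that kernel, choose a maximal linearly independent set of linear coefficients. We have chosen $d$ coefficients in all, involving a set $J$ of at most $2d$ variables.

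Fix the variables outside $J$ in any way. If $f\in V$ becomes constant, its chosen quadratic coefficients vanish, so $f$ is affine. Its chosen linear coefficients then vanish too, so $f$ is constant. The restriction of $V$ thus has rank $d$, and the subcube meets at least $\kappa(d)$ atoms.

Assignments of weights $0,|J|+1,2(|J|+1),\dots$ give subcubes that share no slice, and hence no atom. There are $\lfloor(n+1)/(|J|+1)\rfloor\ge(n+1)/(4d+2)$ such weights. The three arguments of this section combine as follows.

**Theorem 2 (Standard models)** *For each fixed $d\ge2$,*
$$K_{\rm st}(n,d)=\kappa_{\rm st}(d)\,n+O_d(1).$$
*Moreover, for all $d\ge2$ and $n\ge m+3$,*
$$\frac{(n+1)\,\kappa(d)}{4d+2}\le K_{\rm st}(n,d)\le(n+1)\,\kappa_{\rm st}(d),$$
*so that $\log_2(K_{\rm st}(n,d)/n)=\sqrt{2d}+O(\log d)$. The upper bound is realized by a convex bound satisfying (4).*

In particular, adding even one dimension to the standard models asymptotically doubles the number of cells. The two-block partition proposed in [3] can be exact on five dimensions, using about $n^2/4$ cells. The least possible cost of five dimensions, for a different space containing the standard models, is $3n+O(1)$.

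## 5 Extensions

### 5.1 Formulas that do not come from a partition

One might hope to save terms by abandoning partitions. Suppose that
$$\exp Z(Q)=\sum_{k=1}^Kw_k(Q)\exp[\psi_k(Q)] \tag{17}$$
on a nonempty relatively open subset of $Q_0+\mathcal L$, where $\dim\mathcal L=d$ and the real functions $w_k,\psi_k$ are semialgebraic. This allows, for example, optimal values of semidefinite programs of any size whose data are affine in $Q$.

Choose $R\in\mathcal L$ so that $x^TRx$ takes distinct values $\lambda_1,\dots,\lambda_N$ on the $N\ge\kappa(d)$ atoms of $V_{\mathcal L}$. Along a short segment in the direction $R$, equation (17) reads
$$\sum_{j=1}^N\gamma_je^{\lambda_js}=\sum_{k=1}^Kw_k(s)e^{\psi_k(s)},\qquad\gamma_j>0.$$
After passing to a subinterval, we may assume that all $w_k,\psi_k$ are analytic and algebraic over $\mathbf R(s)$.

Group together the terms whose exponents differ by a constant. If $K<N$, some term $\gamma_je^{\lambda_js}$ is alone in its group. We then have a nontrivial relation $\sum_ir_ie^{\theta_i}=0$, in which $r_i,\theta_i$ are algebraic functions and no two $\theta_i$ differ by a constant.

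A classical argument excludes such relations. Take a shortest one, which has at least two terms, and divide by its first term, so that $r_1=1$ and $\theta_1=0$. Its derivative is a shorter relation, and is therefore trivial. Hence $dr_2/r_2=-d\theta_2$ on the compact Riemann surface of the field $\mathbf C(s,r_2,\theta_2)$. The left side has only simple poles. The right side has a pole of order at least two, because $\theta_2$ is nonconstant. This contradiction proves the next statement.

**Theorem 3 (Semialgebraic formulas)** *If (17) holds, with semialgebraic $w_k$ and $\psi_k$, on a nonempty relatively open subset of a $d$-dimensional affine space of models, then $K\ge\kappa(d)$.*

### 5.2 Inexact bounds

We return to the bounds (1), and now allow an error. Choose a model $Q_x\in\mathcal L$ for each point $x$, and let $E$ be the largest error of $Z_{\mathcal D}$ on these models. For $x\in\mathcal D_k$, keeping only the $k$-th term of (1) gives $|\mathcal D_k|\,p(x;Q_x)\le e^E$. Summing over $x$,
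$$Ke^E\ge\sum_xp(x;Q_x). \tag{18}$$

Counting ground states is not enough to make this sum large. For a Hadamard matrix with rows $h_1,\dots,h_N$, the functions $(h_i^Ts/N)^2$ on $\{\pm1\}^N$ are nonnegative, sum to one, and each attain one. (This is the identity behind the Bernstein–Vazirani algorithm [2].) They span a quadratic space of rank $N-1$ whose joint values have a simplex as convex hull. We work at high temperature instead.

Write $x_i=(1-s_0s_i)/2$, with $s$ uniform on $\{\pm1\}^{n+1}$. Then $x^TQx-\mathbf E[x^TQx]=s^TAs$ for a unique symmetric matrix $A$ with zero diagonal. The map $Q\mapsto A$ is linear and injective, and $\mathbf{Var}(x^TQx)=2\|A\|_F^2$.

Suppose that $2\|A\|_F\le\rho<1$. Let $\bar A$ have entries $|A_{ij}|$ and eigenvalues $\alpha_i$, and let $g$ be a standard Gaussian vector. Every mixed moment of $s$ lies between zero and the corresponding moment of $g$. Expanding the exponential gives the standard estimate
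$$\log\mathbf E\,e^{s^TAs}\le\log\mathbf E\,e^{g^T\bar Ag}=\sum_{k\ge2}\frac1{2k}\sum_i(2\alpha_i)^k\le-\frac12\log(1-\rho), \tag{19}$$
where we used $\sum\alpha_i=0$ and $\sum(2\alpha_i)^2\le\rho^2$.

Let $P$ be the orthogonal projection onto the image of $\mathcal L$, and let $Y=\|P(ss^T)\|_F$. Expanding in an orthonormal basis of that image shows that $\mathbf EY^2=2d$. The matrix $ss^T$ depends only on $x$, so we may let $Q_x$ correspond to $A=\rho P(ss^T)/(2Y)$, with $A=0$ if $Y=0$. This model has energy variance at most $\rho^2/2$, and at the point $x$ it satisfies $s^TAs=\rho Y/2$. By (19) and the convexity of $u\mapsto\cosh\sqrt u$,
$$\sum_xp(x;Q_x)\ge\sqrt{1-\rho}\ \mathbf E\cosh(\rho Y/2)\ge\frac12\sqrt{1-\rho}\,\exp\big(\rho\sqrt{d/2}\big).$$
Take $\rho=1-(2d)^{-1/2}$ and apply (18). Since $\frac12+\frac54\log2<\frac32$, we obtain our last result.

**Theorem 4 (Error)** *For every partition bound (1) with $K$ cells, and every subspace $\mathcal L$ of dimension $d\ge1$, there is $Q\in\mathcal L$ with $\mathbf{Var}(x^TQx)\le1/2$ such that*
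$$Z_{\mathcal D}(Q)-Z(Q)\ge\sqrt{d/2}-\log K-\tfrac14\log d-\tfrac32.$$
*In particular, if $K=n^{O(1)}$ and the error is $O(\log n)$ throughout $\mathcal L$, then $d=O(\log^2n)$.*

Under the variance constraint, the term $\sqrt{d/2}$ cannot be improved. Take all models on $M$ variables, so that $d=T_M$, and use a single cell with the exact maximum. By Jensen's inequality, the error is at most $\max_x x^TQx-\mathbf E[x^TQx]$. By Cauchy–Schwarz over the $d$ nonconstant Fourier characters involved, this is at most $\sqrt{d/2}$.

Without the variance constraint, Theorems 1 and 4 place the least possible value of $\log K+\sup_{\mathcal L}(Z_{\mathcal D}-Z)$ between $(1/\sqrt2-o(1))\sqrt d$ and $(\sqrt2\log2+o(1))\sqrt d$. We have not determined that constant.

## A Two Numerical Inequalities

Throughout, $d=T_M-c$ with $M\ge3$ and $0\le c<M$, and $t=M-c$.

**Inequality (14).** Let $\sigma=2^M[h(d-j)+1-2^{-j}-h(d)]$. It vanishes for $j=0$.

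Suppose that $1\le j\le\min(t,M-1)$. This includes $j=M-1$ when $c\le1$. Write $[\cdot]$ for an indicator. We have $e_c\ge2^c-[c=0]$. Since $h(T_{M-1})=M-1$, we also have $h(d-j)\ge M-(2^{c+j}+[j<t])2^{-M}$. Therefore
$$\sigma\ge2^c(2^j-1)(2^{t-j}-1)-[j<t]-[c=0].$$
If $j=t$, then $c\ge1$ and the right side is zero. If $j<t$, the product is at least $2$, because either $c\ge1$ or $t=M\ge3$.

Suppose now that $t<j\le M-2$. Put $i=j-t\ge1$ and $k=M-j\ge2$. Then $c=i+k$ and $d-j=T_{M-1}-i$, so
$$\sigma=e_c-2e_i-2^k=2^k(2^i-1)+1-2e_i\ge2^{i+2}-3-2e_i.$$
The last expression equals $1$ for $i=1$, and $2^{i+1}-5>0$ for $i\ge2$.

**Inequality (15).** For $j=M$, the claim is $h(T_{M-1}-c)\ge M-1-e_c2^{1-M}$. If $c\le M-2$, this is an equality. If $c=M-1$, it reads $h(T_{M-2})\ge M-2-2^{1-M}$. That holds with equality for $M=3$, and strictly for $M\ge4$.

The claim extends to $j>M$ because $h(i)-h(i-1)\le1$ for every $i\ge1$. For $i\ge4$ this follows from (14) with $j=1$. For $i\le3$ it follows from the values $0,\frac34,\frac32,2$ of $h(0),\dots,h(3)$.

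## B Spaces of Rank at Most Three

We complete the induction step for (13). Note that $\varphi(p)=1-p$ on $[\frac12,1]$, that $\varphi(p)=\frac12$ on $[\frac14,\frac12]$, and that $\varphi(\frac18)=\frac38$. Rank zero is trivial. In rank $d$, some nonzero member of $V$ vanishes on any $d$ given atoms. By (F2), their total measure is at most $3/4$.

**Rank one.** Let $p\le3/4$ be the largest measure of an atom. If $p\le1/2$, then $\Phi\ge1$. Otherwise, subadditivity gives $\Phi\ge\varphi(p)+\varphi(1-p)=1-p+\frac12\ge\frac34$.

**Rank two.** The sorted probability vectors $p_1\ge\dots\ge p_N$ form a simplex whose vertices $\pi_k$ are uniform on the first $k$ entries. We minimize the concave function $\sum\varphi(p_i)$ over the part where $p_1+p_2\le3/4$. It suffices to consider the vertices of that part. These are the $\pi_k$ with $k\ge3$, and the points with $p_1+p_2=3/4$ on the segments $[\pi_1,\pi_k]$ and $[\pi_2,\pi_k]$.

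If $p_1\le1/2$, use $\varphi(p_i)\ge\min(2p_i,\frac12)$. According as zero, one, two or three entries exceed $1/4$, the sum is at least $2$, $\frac12+1$, $1+\frac12$ or $\frac32$.

A vertex with $p_1>1/2$ lies on a segment $[\pi_1,\pi_k]$. It has one entry $\frac34-q$ and $j+1$ entries $q=1/(4j)$, for an integer $j\ge2$. Its value is $(j+1)(q+\varphi(q))$. This equals
$$\frac32+\frac{(j-2)(j-3)}{8j}\quad(2\le j\le4),\qquad\frac32+\frac{j^2-7j+16}{16j}\quad(4\le j\le8).$$
For $j\ge8$ we have $\varphi(q)\ge5q$, so the value is at least $6(j+1)q$. In every case $\Phi\ge3/2$.

**Rank three.** Split as in section 3.2, with $a\ge b$. We must show that $2\Phi(V)\ge4$.

- If $a\le1$, use (10), together with $h(3)=h(2)+\frac12=2$.
- If $a=3$, use (8) and (11).
- If $a=2$, then (8) and (11) suffice whenever $\Phi_0\ge1$. This covers $b=2$, and $b=1$ with $z\notin V$.
- If $a=2$, $b=1$ and $z\in V$, then $\Gamma=0$ and $\Phi_0+\Phi_1\ge\frac34+\frac32>2$.

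There remains $a=2$, $b=0$, where necessarily $z\notin V$. Let $X$ be the common zero set of $zU_1$. It is a union of atoms and contains the half-cube $z=0$. By (F1), its measure is at most $5/8$. The atoms outside $X$ have measure at most $1/8$ each, and total measure at least $3/8$. They contribute at least $9/8$ to $\Phi$.

If all atoms in $X$ have measure at most $1/4$, they contribute at least $1$. Otherwise, take one of measure greater than $1/4$. Since $V_0$ has rank one, this atom misses at least a quarter of the half-cube $z=0$. Its measure is therefore at most $1/2$, and it contributes $1/2$. The rest of $X$ has measure in $[\frac18,\frac38]$, and contributes at least $3/8$ by subadditivity. In both cases, $\Phi(V)\ge\frac98+\frac78=2$.
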